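# On Linear Formulations of Decision-Dependent Probabilities: A Sharp Gap Exponent for Random Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flach and Poggi linearize a decision-dependent scenario probability by writing it as the exponential of an affine function of the binary investments and adding tangent cuts. We determine how much stronger another linear formulation can be. Our setting has $n$ links with common survival probabilities, a budget of $n/2$ investments and $N$ independently sampled scenarios, where $N$ is superpolynomial and subexponential in $n$. Let $\Gamma=\Lambda\sqrt{q(1-q)\,n\ln N/2}$, where $q$ is the initial survival probability and $\Lambda$ is the increase in log-odds produced by an investment. With high probability, (i) the tangent formulation has worst-case integrality gap $\exp((1+o(1))\Gamma)$, and (ii) no cost-independent linear formulation of subexponential size improves the leading constant in this exponent. Statement (ii) remains true after branching on the investments with a subexponential tree chosen in view of the costs. Both statements also hold, with a different $\Lambda$, for the exact expected cost of a random relief network.

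**Keywords.** Stochastic programming; Endogenous uncertainty; Convexification; Extended formulations; Branch-and-bound.

## 1 INTRODUCTION

### 1.1 Decision-dependent probabilities

Reinforcing a bridge changes the probability that it survives an earthquake. If links fail independently, the probability of a network configuration is a product with one factor per link, and each factor depends on a binary decision. The expected cost is then a polynomial of high degree, which must be linearized before a mixed-integer linear solver can be used.

### 1.2 Exponential convexification

Flach and Poggi (2010) [8] use the fact that the logarithm of such a product is affine on binary points. They represent each probability by tangents to the exponential function, and they handle large networks by importance sampling from the pre-investment distribution.

Their analysis controls the error at binary points. The work of a solver also depends on the *integrality gap*, the ratio of the optimal value to the bound given by the linear relaxation. Since their convexification treats each scenario separately, one might expect a formulation that links the scenarios to have a much smaller gap.

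### 1.3 Motivation and related bibliography

Several alternatives have appeared since [8]. O'Hanley, Scaparra and García (2013) [15] linearize products exactly by probability chains. Laumanns, Prestwich and Kawas (2014) [12] propose distribution shaping and scenario bundling, and Haus, Michini and Laumanns (2017) [10] aggregate scenarios in decision diagrams. More recent algorithms include those of Medal and Affar (2024) [13] and Pantuso and Hewitt (2025) [16]. We know of no earlier result that determines the best gap attainable by linearizations of this problem.

Limits on all linear formulations of a problem go back to Yannakakis (1991) [19]. Kothari, Meka and Raghavendra (2017) [11] obtain weakly exponential size bounds for approximating constraint satisfaction problems. Brown-Cohen and Raghavendra (2020) [4] treat random instances. For random $k$-SAT with linearly many clauses, they show that certifying a constant fraction of violated clauses needs size $\exp(n^{1-2/k-\varepsilon})$. Dey, Dubey and Molinaro (2021) [5] prove exponential bounds on branch-and-bound trees for particular formulations.

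Our lower bound follows the plan of [4], which combines the pseudo-calibration of Barak et al. (2016) [1] with a decomposition due to Göös et al. (2016) [9]. A recent preprint (2026) [7] derives exponential lower bounds for linear and semidefinite formulations, including approximate ones, from bounded independence. We know that preprint only in part and use none of its results. We claim no priority for the general passage from bounded independence to size bounds.

### 1.4 Objective and contributions

We study random scenarios on links with common survival probabilities, under a budget of $n/2$ investments. The number of scenarios lies between a large power of $n$ and $e^{cn}$, for a small constant $c$. The contributions, stated precisely in Theorem 1, are:

1) **A guarantee for the formulation of [8].** Its gap is at most $\exp((1+2\delta)\Gamma)$ for all nonnegative costs, where $\delta>0$ is arbitrarily small.

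2) **A matching bound for every cost-independent linear formulation** with at most $e^{cn}$ inequalities. On one explicit distribution of costs, each has gap at least $\exp((1-3\delta)\Gamma)$ with high probability. This gap exceeds every fixed power of $N$ when $\ln N=o(n)$.

3) **The same bound after branching** on the investments, for every tree with at most $e^{cn}$ leaves.

The main new ingredient is Proposition 3. It constructs a distribution of investment plans under which the scenarios can be marked "cheap" almost independently, while no scenario ever becomes too expensive.

### 1.5 Outline

Chapter 2 defines the problem and states the theorem, and Chapter 3 proves the guarantee. Chapter 4 analyzes the hard instances. Chapter 5 constructs a signed expectation, which Chapter 6 uses to prove the lower bound. Chapter 7 concludes, and Annex A proves two auxiliary facts.

## 2 THE INVESTMENT PROBLEM

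### 2.1 Mathematical formulation

Fix $q\in(0,1)$ and real numbers $\ell_0<\ell_1$ such that $\kappa:=-q\ell_1-(1-q)\ell_0\ge0$. For even $n$, consider

$$(\boldsymbol P)\qquad \mathrm{OPT}=\min_{x\in X}\ \sum_{i=1}^n r_ix_i+\sum_{s=1}^N g_s\exp(w_s(x)),\qquad w_s(x)=\sum_{i=1}^n\ell_{\xi_{is}}x_i, \tag{2.1}$$

where:

| Symbol | Meaning |
|---|---|
| $X$ | set of plans $x\in\{0,1\}^n$ with $\sum_i x_i\le n/2$ |
| $\xi_{is}$ | state of link $i$ in scenario $s$; all states are independent, equal to 1 with probability $q$ and to 0 otherwise |
| $r_i,\ g_s$ | nonnegative investment and scenario costs |

We write

$$\Lambda=\ell_1-\ell_0,\qquad v=q(1-q),\qquad \Gamma=\Lambda\sqrt{vn\ln N/2}. \tag{2.2}$$

Suppose that an investment raises the survival probability from $q$ to $q^I<1$. The sampled problem $(P_3)$ of [8] is then (2.1) with

$$\ell_1=\ln\frac{q^I}{q},\qquad \ell_0=\ln\frac{1-q^I}{1-q}. \tag{2.3}$$

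Here $\exp(w_s)$ is the likelihood ratio and $Ng_s$ is the second-stage cost. The constant $\kappa$ is a relative entropy, so it is nonnegative.

**Example.** A depot is joined to $n$ relays by fragile links. Community $s$ has unit demand and shortage penalty $d_s$, and is reached by safe one-way roads from the relays $i$ with $\xi_{is}=0$. Transport is free and capacities are ample.

Scenario $s$ isolates community $s$. It isolates any given other community with probability $(1-v)^n$. Thus, except with probability $N^2(1-v)^n$, the second-stage costs are exactly $d_1,\dots,d_N$, and every $g\ge0$ arises from suitable penalties.

The exact expected cost of this network is

$$\sum_s d_s\prod_{i:\,\xi_{is}=0}\bigl(1-q-(q^I-q)x_i\bigr).$$

This again has the form (2.1), with $\ell_0$ as in (2.3) and $\ell_1=0$. Our results therefore also apply to a model that has no sampling error.

### 2.2 Formulations and trees

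A *node* $C$ is an assignment of binary values to some investment variables. We write $|C|$ for the number of fixed variables, and $x\in C$ if $x$ agrees with them.

A *linear formulation of size $R$* assigns to each node a polyhedron $Q_C$ in the variables $x$, $\hat p$ and any number of auxiliary variables. It has at most $R$ inequalities and any number of equations. Every plan $x\in X$ with $x\in C$ must extend to a point of $Q_C$ with $\hat p_s=\exp(w_s(x))$ for all $s$. The polyhedra may depend arbitrarily on the scenarios, but not on $r$ or $g$.

The *bound* at $C$ is the infimum of $r^Tx+g^T\hat p$ over $Q_C$. A *tree* starts from the empty assignment and branches at each internal node on an unfixed investment variable. Its bound is the least bound at a leaf. The tree may depend on the costs.

The *tangent formulation* is that of [8] with cuts at the integers. With $\bar\ell=\max(|\ell_0|,|\ell_1|)$, it consists of the $O(nN)$ inequalities

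$$0\le x\le1,\qquad \sum_i x_i\le n/2,\qquad \hat p_s\ge e^j(1+w_s(x)-j)\quad \forall s,\ \forall j\in\mathbb Z,\ |j|\le n\bar\ell+1. \tag{2.4}$$

### 2.3 Main result

**Theorem 1.** Fix $q,\ell_0,\ell_1$ as above and $0<\delta<1/4$. There is $c>0$ such that, for even $n\to\infty$ and

$$n^{18/\delta}\le N\le e^{cn},$$

the scenarios have both of the following properties with probability $1-o(1)$.

(i) For all $r,g\ge0$, the bound of (2.4), without branching, is at least $e^{-(1+2\delta)\Gamma}\,\mathrm{OPT}$.

(ii) Let $r=0$. Independently for each $s$, let $g_s=\exp(-w_s(\tfrac12\mathbf 1))$ with probability $\tfrac12N^{-\delta/2}$, and $g_s=0$ otherwise. For every linear formulation of size at most $e^{cn}$, with probability at least $1-e^{-cn}$ over $g$, every tree with at most $e^{cn}$ leaves has bound less than $e^{-(1-3\delta)\Gamma}\,\mathrm{OPT}$.

If $\ln N/\ln n\to\infty$ and $\ln N=o(n)$, the theorem applies for every $\delta$. The best worst-case gap among formulations and trees of size $e^{o(n)}$ is then $\exp((1+o(1))\Gamma)$, and (2.4) attains it.

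### 2.4 Conventions

Implied constants depend only on $q,\ell_0,\ell_1,\delta$. The constant $c$ is chosen last and sufficiently small, and $n$ is sufficiently large. For a vector $z$ we write $z_S=\prod_{s\in S}z_s$.

Norms of functions on a cube $\{\pm1\}^\nu$ refer to the uniform measure. We use the Chernoff and Hoeffding bounds, and Bonami's inequality [14, Theorem 9.21]:

$$\|P\|_m\le(m-1)^{j/2}\|P\|_2\qquad\text{if } \deg P\le j \text{ and } m\ge2. \tag{2.5}$$

## 3 GAP OF THE TANGENT FORMULATION

The guarantee follows from randomized rounding in the manner of Raghavan and Thompson (1987) [17].

**Proposition 1.** Property (i) holds with probability $1-o(1)$.

**Proof.** By Hoeffding's inequality, except with probability $Ne^{-2\delta^2v^2n}$, every scenario satisfies

$$\sum_i(\xi_{is}-q)^2\le(1+\delta)vn. \tag{3.1}$$

Assume this, and let $(\bar x,\hat p)$ be optimal for (2.4), with value LB. The cut with $j=\lfloor w_s(\bar x)\rfloor$ gives $\hat p_s\ge\exp(w_s(\bar x)-1)$.

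Choose independent binary variables $x'_i$ with means $\bar x_i$. Since $\ell_\xi=\Lambda(\xi-q)-\kappa$,

$$w_s(x')-w_s(\bar x)=\Lambda\sum_i(\xi_{is}-q)(x'_i-\bar x_i)-\kappa\sum_i(x'_i-\bar x_i).$$

By (3.1) and Hoeffding's inequality, the first term exceeds $(1+\delta)\Gamma$ with probability at most $N^{-1-\delta}$ for each $s$. By the inequalities of Chebyshev and Markov, each of the events $|\sum_i(x'_i-\bar x_i)|>\sqrt n$ and $r^Tx'>4r^T\bar x$ has probability at most $1/4$. Some outcome avoids all these events.

Cancelling at most $\sqrt n$ of its investments gives a plan in $X$ and changes each $w_s$ by at most $\bar\ell\sqrt n$. Since $\kappa\le\bar\ell$,

$$\mathrm{OPT}\le4\exp\bigl(1+(1+\delta)\Gamma+2\bar\ell\sqrt n\bigr)\,\mathrm{LB}.$$

The result follows because $\sqrt n=o(\Gamma)$. ■

Branching on the first $\gamma n$ variables, for fixed $\gamma\in(0,1)$, leaves only $(1-\gamma)n$ variables to round. The same proof then multiplies the leading term of the exponent by $\sqrt{1-\gamma}$. So $2^{\gamma n}$ leaves do improve the constant, and the size $e^{cn}$ in (ii) is best possible apart from the value of $c$.

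## 4 HARD INSTANCES

### 4.1 Optimal value

Put $p=N^{-\delta/2}\le n^{-9}$. Let $y_1,\dots,y_N$ be independent, with $\Pr[y_s=1]=\Pr[y_s=-1]=p/2$ and $y_s=0$ otherwise. The objective in (ii) can be generated as

$$F(y,x)=\sum_{s:\,y_s=1}\exp(\Delta_s(x)),\qquad \Delta_s(x)=w_s(x)-w_s(\tfrac12\mathbf 1). \tag{4.1}$$

The value $y_s=-1$ serves only to make $y$ symmetric.

**Proposition 2.** With probability $1-o(1)$, the scenarios satisfy

$$\Pr_y\Bigl[\min_{x\in X}F(y,x)<e^{(1-\delta)\Gamma}\Bigr]\le e^{-n^2}.$$

**Proof.** For $x\in X$,

$$\Delta_s(x)=\Lambda\sum_i(x_i-\tfrac12)(\xi_{is}-q)+\kappa\Bigl(\frac n2-\sum_i x_i\Bigr).$$

The second term is nonnegative. The first is a sum of independent, centered, bounded variables with total variance $\sigma^2=\Lambda^2vn/4$. Note that $\Gamma=\sigma\sqrt{2\ln N}$.

We use Kolmogorov's lower exponential bound [18, Theorem 5.2.2]. It provides $\tau_0,\pi_0>0$, depending only on $\delta$, with the following property. If the summands are bounded in absolute value by $b\sigma$ and $\tau_0\le\tau\le\pi_0/b$, then the sum exceeds $\tau\sigma$ with probability at least $\exp(-(1+\delta)\tau^2/2)$.

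Take $\tau=(1-\delta)\sqrt{2\ln N}$. Then $\tau b=O(\sqrt c)$, so the bound applies and gives

$$\Pr[\Delta_s(x)\ge(1-\delta)\Gamma]\ge N^{-1+\delta}.$$

Except with probability $2^n\exp(-N^\delta/8)$, every plan therefore has at least $N^\delta/2$ such scenarios. In that case, the probability that some plan has $y_s\ne1$ on all of them is at most $2^n\exp(-pN^\delta/4)\le e^{-n^2}$. ■

### 4.2 A distribution of investment plans

We now draw a random plan together with marks $z_s$, where $z_s=1$ guarantees that scenario $s$ is cheap. The construction uses moment matching, an idea found in Boppana et al. (2019) [3] and Diakonikolas, Kane and Stewart (2017) [6]. It also truncates every $\Delta_s$. Without truncation, rare plans would make $F$ as large as $e^{\Theta(n)}$ and overwhelm the error bounds of Chapter 5.

Fix $\rho\in(0,1/32]$ with $(9\rho)^{\delta^2v/4}\le e^{-7}$, and set

$$t=\Bigl\lfloor\frac{\rho^2n}{96\ln N}\Bigr\rfloor. \tag{4.2}$$

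For $c\le\rho^2/96$ we have $t\ge1$ and $t\ln N\ge\rho^2n/192$. Also $t=o(n)$.

**Proposition 3.** With probability $1-o(1)$ over the scenarios, there is a random pair $(x,z)\in X\times\{\pm1\}^N$ such that:

(a) for every $s$ we always have $\Delta_s(x)\le\Gamma/\sqrt v$, and $\Delta_s(x)\le\delta\Gamma$ whenever $z_s=1$;

(b) $\sum_{1\le|S|\le4t}|\mathbb E z_S|\le1/2$;

(c) $\Pr[x\in C]\le2^{1-|C|/2}$ for every node $C$.

**Proof.** *Pairing the links.* For $u\in\{\pm1\}^{n/2}$, define $x(u)\in X$ by $x_{2i-1}=(1+u_i)/2$ and $x_{2i}=(1-u_i)/2$. With $a_{si}=\xi_{2i-1,s}-\xi_{2i,s}$,

$$\Delta_s(x(u))=\tfrac\Lambda2\,a_s^Tu.$$

The vectors $a_s$ are independent copies of a vector $a$. Its support $J$ contains each index independently with probability $2v$, and its signs are uniform given $J$. Except with probability $Ne^{-\Omega(n)}=o(1)$, every $a_s$ has support of size at least $vn/2$.

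*The marking function.* Set

$$K=\delta\sqrt{2vn\ln N},\qquad B=\sqrt{2n\ln N},\qquad k=\lceil\tfrac12\delta^2v\ln N\rceil.$$

Then $\Lambda K/2=\delta\Gamma$ and $\Lambda B/2=\Gamma/\sqrt v$.

Let $vn/2\le\nu\le n/2$, so that $\nu\ge2k$. A sum of $\nu$ uniform signs exceeds $K$ with probability at most $N^{-2\delta^2v}\le9^{-k}/16$. By Proposition 6 in Annex A, there is a symmetric function $\psi_\nu:\{\pm1\}^\nu\to[-1,1]$ such that:

- $\psi_\nu=-1$ where the coordinate sum lies in $(K,B]$;
- $\psi_\nu=0$ where the sum exceeds $B$;
- its Fourier coefficients vanish in degrees below $k$ and above $\nu-k$.

Put $\psi_\nu=0$ for $\nu<vn/2$, and define $\psi(a,u)=\psi_{|J|}((a_iu_i)_{i\in J})$.

*The distribution.* Let $G$ be the set of $u$ with $a_s^Tu\le B$ for all $s$. For any scenarios, Hoeffding's inequality shows that $G$ has uniform measure at least $1-N\cdot N^{-2}\ge1/2$.

Draw $u$ uniformly from $G$ and put $x=x(u)$. Given $u$, draw independent signs $z_s$ with means $\psi(a_s,u)$. When all supports have size at least $vn/2$, the value $z_s=1$ is impossible for $a_s^Tu\in(K,B]$. This gives (a). A node involves at least $|C|/2$ pairs, which gives (c).

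*Correlation of two plans.* Let $\chi(u,u')=\mathbb E_a[\psi(a,u)\psi(a,u')]$. We claim that

$$|u^Tu'|\le\rho n/2\quad\Longrightarrow\quad|\chi(u,u')|\le N^{-6}. \tag{4.3}$$

Write $\zeta_i=u_iu'_i$ and $\nu=|J|$. The mean of $\sum_{i\in J}\zeta_i$ has absolute value at most $v\rho n$. Hence, except with probability $e^{-\Omega(n)}$,

$$\nu\ge vn/2\qquad\text{and}\qquad\Bigl|\sum_{i\in J}\zeta_i\Bigr|\le2v\rho n\le4\rho\nu.$$

Given such a support, the conditional mean of $\psi(a,u)\psi(a,u')$ is $\sum_{L\subseteq J}\hat\psi_\nu(L)^2\zeta_L$. The squared coefficients sum to at most 1 and depend only on $|L|$. It therefore suffices to bound the average of $\zeta_L$ over the sets of size $j$ or $\nu-j$, for $k\le j\le\nu/2$.

Proposition 7 in Annex A bounds its absolute value by $(8\rho+j/\nu)^{j/2}$. For $j\le\rho\nu$ this is at most $(9\rho)^{k/2}\le N^{-7}$. For larger $j$ it is at most $(3/4)^{\rho\nu/2}$. Thus $|\chi|\le N^{-7}+e^{-\Omega(n)}$, which proves (4.3) for small $c$.

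*Near-independence.* For $1\le|S|\le4t$ and uniform $u$, let

$$A_S=\mathbb E_u\Bigl[\mathbf 1_G(u)\prod_{s\in S}\psi(a_s,u)\Bigr]=\mathbb E_u\Bigl[\prod_{s\in S}\psi(a_s,u)\prod_{s\notin S}\mathbf 1_{\{a_s^Tu\le B\}}\Bigr].$$

The two expressions agree because $\psi$ vanishes above $B$. Square the second one and average over the independent scenarios. Each $s\notin S$ contributes a factor in $[0,1]$, so

$$\mathbb E_\xi A_S^2\le\mathbb E_{u,u'}|\chi(u,u')|^{|S|}\le N^{-6|S|}+2e^{-\rho^2n/4}\le3N^{-6|S|}.$$

Here we used (4.3), Hoeffding's inequality for $u^Tu'$, and (4.2).

There are at most $N^j$ sets of size $j$, so $\mathbb E_\xi\sum_S|A_S|=O(N^{-2})$. Since $|\mathbb Ez_S|\le2|A_S|$, Markov's inequality gives (b). ■

## 5 A SIGNED EXPECTATION

### 5.1 Definition

From now on the scenarios are fixed and satisfy Propositions 2 and 3. Take $y$ independent of $(x,z)$. For a function $H$ of $(y,x,z)$, define

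$$\mathcal L(H)=\mathbb E[W(y,z)H],\qquad W(y,z)=\sum_{|S|\le2t}y_Sz_S. \tag{5.1}$$

The weight $W$ is a truncation of $\prod_s(1+y_sz_s)$. That product vanishes unless every scenario with positive cost is marked cheap.

Two inequalities will be used repeatedly. If $Q\ge0$ on $\{\pm1\}^N$, each Fourier coefficient of $Q$ is at most $\|Q\|_1$ in absolute value. Proposition 3(b) therefore gives

$$\mathbb E\,Q(z)\le2\|Q\|_1\qquad\text{if }Q\ge0\text{ and }\deg Q\le4t. \tag{5.2}$$

Also, the functions $y_S$ are orthogonal with $\mathbb Ey_S^2=p^{|S|}$. Bessel's inequality gives, for every function $\lambda(y)$,

$$\sum_Sp^{-|S|}(\mathbb E[\lambda y_S])^2\le\mathbb E\lambda^2. \tag{5.3}$$

### 5.2 Properties

**Proposition 4.** Let $\eta=6p^{t/8}$, and let $\lambda(y)$ and $\varphi(x,z)$ take values in $[0,1]$. Then:

(a) $-\eta\le\mathcal L(\lambda\varphi)\le2^{t+1}\,\mathbb E\lambda\,\mathbb E\varphi+\eta$;

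(b) if, for some $s$, $\lambda$ vanishes unless $y_s=1$ and $\varphi$ vanishes unless $z_s=-1$, then $\mathcal L(\lambda\varphi)\le\eta$;

(c) $\mathcal L(\lambda)\ge\frac12\mathbb E\lambda$.

**Proof.** Part (c) follows from $|\mathbb E[\lambda y_S]|\le\mathbb E\lambda$ and Proposition 3(b).

For (b), suppose $y_sz_s=-1$. The terms of $W$ indexed by $S$ and $S\cup\{s\}$ cancel, leaving only the sets $S\not\ni s$ of size $2t$. Thus $\mathcal L(\lambda\varphi)=\mathbb E[\varphi P(z)]$, where $P=\sum\mathbb E[\lambda y_S]z_S$ is summed over those sets. By (5.3), $\|P\|_2^2\le p^{2t}$. By (5.2), $\mathbb E|P(z)|\le\sqrt2\,p^t\le\eta$.

For (a), we may assume $\lambda=\mathbf 1_{\mathcal A}$, since $\lambda$ is an average of indicators. It suffices to find a function $f(z)$ with values in $[0,2^{t+1}\Pr\mathcal A]$ such that

$$\mathbb E_z\bigl|\mathbb E_y[\mathbf 1_{\mathcal A}W]-f(z)\bigr|\le\eta. \tag{5.4}$$

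Put $\theta=\sqrt p$. Our parameters satisfy $p^t\ge e^{-n}$, $2t\le n$ and $60\theta n^2\le p^{1/4}$.

*Decomposition.* Start with $\mathcal A'=\mathcal A$. While $\Pr\mathcal A'\ge\theta^t$, choose a set $I$ and signs $b\in\{\pm1\}^I$ maximizing $\theta^{-|I|}\Pr\mathcal B$, where

$$\mathcal B=\mathcal A'\cap\{y_s=b_s\ \text{for all } s\in I\}.$$

Remove the piece $\mathcal B$ from $\mathcal A'$ and repeat.

Comparison with $I=\emptyset$ gives $\theta^{|I|+t}\le\Pr\mathcal B\le\theta^{2|I|}$. Hence $|I|\le t$ and $\Pr\mathcal B\ge p^t\ge e^{-n}$. Let $T$ be the support of $y$. Comparison with the extensions of $b$ gives

$$\Pr[J\subseteq T\mid\mathcal B]\le(2\theta)^{|J|}\qquad\text{if }J\cap I=\emptyset. \tag{5.5}$$

*Coefficients of one piece.* For $0\le j\le2t$, let

$$P_j(z)=\sum_{|J|=j,\ J\cap I=\emptyset}\mathbb E[y_J\mid\mathcal B]\,z_J.$$

Given $T$, the nonzero coordinates of $y$ are uniform signs. Suppose $\alpha_T=\Pr[\mathcal B\mid T]>0$, and put $\mu_J(T)=\mathbb E[y_J\mid\mathcal B,T]$. On $\{\pm1\}^T$, the polynomial $U=\sum_{|J|=j}\mu_J(T)y_J$ satisfies

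$$\|U\|_2^2=\mathbb E[U\mid\mathcal B,T]\le\alpha_T^{-1/n}\|U\|_n\le\alpha_T^{-1/n}n^{j/2}\|U\|_2,$$

by Hölder's inequality and (2.5). So $\sum_{|J|=j}\mu_J(T)^2\le n^j\alpha_T^{-2/n}$.

We have $\mathbb E[\alpha_T^{-1}\mid\mathcal B]\le1/\Pr\mathcal B\le e^n$, so Jensen's inequality gives $\mathbb E[\alpha_T^{-2/n}\mid\mathcal B]\le e^2$. Since $\mu_J(T)=0$ unless $J\subseteq T$, the Cauchy–Schwarz inequality and (5.5) yield, for $j\ge1$,

$$\|P_j\|_2^2\le(2\theta)^j\,\mathbb E\Bigl[\sum_{|J|=j}\mu_J(T)^2\Bigm|\mathcal B\Bigr]\le(15\theta n)^j.$$

For $1\le j\le2t$, take $m=2\lceil t/j\rceil$. Then $m\le n$ and $2t\le jm\le4t$. By (5.2) and (2.5),

$$\mathbb E\,(2^jP_j(z))^m\le2(60\theta n^2)^{jm/2}\le2p^{t/4}. \tag{5.6}$$

*Approximation of one piece.* For $1\le j\le t$, let $\bar P_j=P_j$ where $|P_j|\le2^{-j}$, and $\bar P_j=0$ elsewhere. From (5.6),

$$\mathbb E|P_j-\bar P_j|\le2^{1-j}p^{t/4}\quad(j\le t),\qquad \mathbb E|P_j|\le2^{1/2-j}p^{t/8}\quad(t<j\le2t).$$

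Now compare

$$\mathbb E_y[W\mid\mathcal B]=\sum_{I'\subseteq I}b_{I'}z_{I'}\sum_{j=0}^{2t-|I'|}P_j(z)$$

with

$$f_{\mathcal B}(z)=\prod_{s\in I}(1+b_sz_s)\Bigl(1+\sum_{j=1}^t\bar P_j(z)\Bigr)\in[0,2^{t+1}].$$

Here $P_0=1$, there are at most $2^t$ sets $I'$, and each has $2t-|I'|\ge t$. The expected absolute difference is therefore at most $2^{t+1}p^{t/4}+\sqrt2\,p^{t/8}\le4p^{t/8}$.

*The remainder.* The final set $\mathcal A'$ has probability below $\theta^t$. By (5.3) and (5.2), $\mathbb E_z|\mathbb E_y[\mathbf 1_{\mathcal A'}W]|\le\sqrt2\,p^{t/4}$. Hence $f=\sum_{\mathcal B}\Pr[\mathcal B]f_{\mathcal B}$ satisfies (5.4). ■

## 6 LOWER BOUND FOR FORMULATIONS AND TREES

Fix a linear formulation of size $R\le e^{cn}$, and set

$$\beta_0=e^{\delta\Gamma},\qquad\beta=2N\beta_0,\qquad M=Ne^{\Gamma/\sqrt v},\qquad c_1=\delta\rho^2/3072.$$

Then $1\le\beta\le M$, $\ln M=O(\sqrt c\,n)$ and $\eta\le6e^{-c_1n}$. Let $\mathcal Y$ be the set of $y$ for which some tree with at most $e^{cn}$ leaves has bound at least $\beta$ for the objective (4.1).

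**Proposition 5.** $\Pr\mathcal Y\le e^{-c_1n/2}$.

**Proof.** We estimate $\mathcal L(\mathbf 1_{\mathcal Y}(F-\beta))$ from both sides. Throughout, $(x,z)$ ranges over the support of its distribution, so $F\le M$ by Proposition 3(a).

Call $\lambda(y)\varphi(x,z)$ an *admissible product* if both factors are nonnegative and the product never exceeds $M$. Then $\max\lambda\cdot\max\varphi\le M$, so Proposition 4(a) gives $\mathcal L(\lambda\varphi)\ge-M\eta$.

*Upper estimate.* Let $\lambda_s$ be the indicator of $\mathcal Y\cap\{y_s=1\}$. We have the identity

$$\lambda_se^{\Delta_s}=\beta_0\mathbf 1_{\mathcal Y}+\lambda_s\mathbf 1_{\{z_s=-1\}}e^{\Delta_s}-\lambda_s\bigl(\beta_0-\mathbf 1_{\{z_s=1\}}e^{\Delta_s}\bigr)-\beta_0(\mathbf 1_{\mathcal Y}-\lambda_s).$$

By Proposition 4(b), the value of $\mathcal L$ on the second term is at most $M\eta$. The two subtracted terms are admissible products, by Proposition 3(a). Summing over $s$ and using Proposition 4(c),

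$$\mathcal L(\mathbf 1_{\mathcal Y}(F-\beta))\le-\tfrac\beta2\,\mathcal L(\mathbf 1_{\mathcal Y})+3NM\eta\le-\tfrac\beta4\Pr\mathcal Y+3NM\eta. \tag{6.1}$$

*Lower estimate.* Let $h=\lceil\gamma n\rceil$. The number $Z$ of nodes with $|C|\le h$ is at most $(2en/h)^h$. Choose $\gamma>0$, depending only on $c_1$, so that $Z\le e^{c_1n/4}$.

For each $y\in\mathcal Y$, fix a tree as in the definition of $\mathcal Y$ and cut it off at depth $h$. Let $\tau_C(y)=1$ if $y\in\mathcal Y$ and $C$ is a leaf of the shortened tree, and $\tau_C(y)=0$ otherwise. Then

$$\sum_C\tau_C(y)\mathbf 1_C(x)=\mathbf 1_{\mathcal Y}(y),\qquad\sum_C\tau_C(y)\le e^{cn}\mathbf 1_{\mathcal Y}(y). \tag{6.2}$$

Nodes containing no plan contribute nothing to the first sum and may be ignored.

Suppose $|C|<h$. For each plan $x\in C$, fix an extension to $Q_C$ as in Section 2.2, and let $\varphi_{C,j}(x)\ge0$ be its slack in the $j$-th inequality. These functions do not depend on $y$. If $\tau_C(y)=1$, then $C$ is a leaf of the original tree, so its bound is at least $\beta$. Linear programming duality gives nonnegative multipliers such that

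$$F(y,x)-\beta=\lambda_{C,0}(y)+\sum_{j=1}^R\lambda_{C,j}(y)\varphi_{C,j}(x)\qquad\text{for all plans }x\in C.$$

Hence $\tau_C\mathbf 1_C(F-\beta)$ is a sum of $R+1$ products of nonnegative factors. Their sum is at most $M$, so each is admissible.

Suppose $|C|=h$. By (4.1), $\tau_C\mathbf 1_CF$ is a sum of $N$ admissible products. By Propositions 4(a) and 3(c),

$$\mathcal L(\tau_C\mathbf 1_C)\le2^{t+2-h/2}\,\mathbb E\tau_C+\eta.$$

Adding over all nodes and using (6.2),

$$\mathcal L(\mathbf 1_{\mathcal Y}(F-\beta))\ge-Z(R+N+2)M\eta-\beta\,2^{t+2-h/2}e^{cn}\Pr\mathcal Y. \tag{6.3}$$

*Comparison.* For $c\le\gamma/4$, we have $2^{t+2-h/2}e^{cn}\le1/8$, because $t=o(n)$. Inequalities (6.1) and (6.3) then give

$$\Pr\mathcal Y\le8Z(R+4N+2)M\eta\le\exp\bigl(-\tfrac34c_1n+O(\sqrt c\,n)\bigr).$$

This is at most $e^{-c_1n/2}$ for small $c$. ■

**Proof of Theorem 1.** Part (i) is Proposition 1. For (ii), apply Propositions 2 and 5. Except with probability $e^{-n^2}+e^{-c_1n/2}\le e^{-cn}$ over the costs, $\mathrm{OPT}\ge e^{(1-\delta)\Gamma}$ and every tree with at most $e^{cn}$ leaves has bound below $\beta$. Since $\ln(2N)/\Gamma=O(\sqrt c)$,

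$$\beta\le e^{2\delta\Gamma}\le e^{-(1-3\delta)\Gamma}\,\mathrm{OPT}.\qquad■$$

## 7 CONCLUSIONS

In the setting of Theorem 1, the convexification of Flach and Poggi has a very large worst-case gap, and no cost-independent linear formulation of subexponential size has a smaller leading exponent. This covers probability chains and any lifting or cost-independent family of valid inequalities within the size limit. On the costs in (ii), certifying the 1% tolerance used in [8] requires, with high probability, exponentially many inequalities or exponentially many leaves.

The result is asymptotic. Its constants are far from the range of the experiments in [8], and it does not rank formulations on practical instances.

### 7.1 Future work and extensions

The theorem leaves three cases open:

a) Small samples, such as $N=O(n)$. Our proof needs $N^{\delta/2}$ to exceed a fixed power of $n$.

b) Cuts derived from the cost vector, and branching on auxiliary variables or general disjunctions.

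c) Semidefinite formulations. In view of [7], it is natural to ask whether $\Gamma$ is also their optimal exponent.

## ANNEX A: Two facts about the discrete cube

A set or function is *symmetric* if it is invariant under permutations of the coordinates.

**Proposition 6.** Let $\nu\ge2k$, and let $H\subseteq\{\pm1\}^\nu$ be symmetric with measure at most $9^{-k}/16$. Every symmetric $\psi:H\to[-1,1]$ extends to a symmetric function from the cube to $[-1,1]$ whose Fourier coefficients vanish in degrees below $k$ and above $\nu-k$.

**Proof.** Let $V$ be the span of the monomials of those degrees. Each $P\in V$ is an orthogonal sum $P_1+\pi P_2$, where $\pi$ is the product of all coordinates and $P_1,P_2$ have degree below $k$. By (2.5), $\|P\|_4\le\sqrt2\,3^{k/2}\|P\|_2$.

Hölder's inequality gives $\|P\|_2^3\le\|P\|_1\|P\|_4^2$, so $\|P\|_2\le2\cdot3^k\|P\|_1$. By the Cauchy–Schwarz inequality, $\mathbb E[|P|\mathbf 1_H]\le\frac12\|P\|_1$. Equivalently,

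$$\mathbb E[|P|\mathbf 1_H]\le\mathbb E[|P|\mathbf 1_{H^c}].$$

Thus $P|_{H^c}\mapsto-\mathbb E[P\psi\mathbf 1_H]$ is a well-defined functional of norm at most 1 on a subspace of $L^1(H^c)$. By the Hahn–Banach theorem, it is represented by a function $H^c\to[-1,1]$. This function extends $\psi$, and the extension is orthogonal to $V$. Averaging over coordinate permutations makes it symmetric and preserves the other properties. ■

The second fact is an estimate for Krawtchouk polynomials. Bounds of this type are known (see Błasiok et al. (2021) [2]), and we include a short proof.

**Proposition 7.** Let $\zeta\in\{\pm1\}^\nu$ satisfy $|\sum_i\zeta_i|\le\alpha\nu$ with $\alpha\le1/4$, and let $1\le j\le\nu/2$. The average of $\zeta_L$ over the sets $L$ of size $j$, or over those of size $\nu-j$, has absolute value at most $(2\alpha+j/\nu)^{j/2}$.

**Proof.** Taking complements reduces the second case to the first. Pair coordinates of opposite signs, leaving at most $\alpha\nu$ unpaired. If $L$ contains exactly one member of some pair, exchanging the members of the first such pair reverses the sign of $\zeta_L$. These sets cancel. It remains to bound the probability that a uniform $j$-set splits no pair.

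Reveal $L$ in rounds. In each round, choose a uniform unrevealed element of $L$. The round succeeds if this element is unpaired or its partner is also in $L$. In that case, delete the element and any partner.

At least $\nu-j\ge\nu/2$ coordinates always remain, so the element is unpaired with probability at most $2\alpha$. If it is paired, its partner lies in $L$ with probability at most $j/\nu$. A set that splits no pair requires at least $j/2$ successful rounds, and the bound follows. ■
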